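# A Short Proof of the Corrected Phase Transition for Spectral PLS with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Partial Least Squares (PLS-SVD) estimates the structure shared by two data views from the top singular pair of their cross-covariance. A replica analysis asserted that random masking of both views only multiplies the signal by $\sqrt\rho$, where $\rho$ is the joint retention probability. That theorem is false as stated, and we prove its correct form. For delocalized signals, the asserted formulas hold when only the response is masked. When an incoherent, equal-leverage design is masked as well, other explicit formulas replace them. The proof applies one elementary martingale lemma twice, once per mask, and uses no theorem from random matrix theory. It also removes the spectral assumption in the known proof of the corrected statement and covers the critical point.

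## 1. Introduction

Paired measurements $(X,Y)$ of the same samples often share a low-dimensional component, which PLS-SVD estimates by the leading singular vectors of $X^\top Y$. In high dimensions this estimator is informative only above a critical signal strength. Missing entries move that threshold.

Theorem 3.2 of Anonymous (2026), which we call the *original statement*, asserts that the threshold and overlaps are those of a Gaussian spiked matrix with spike $\sqrt\rho\,\theta$. **It cannot be proved as written.** It has a counterexample for every $\rho<1$ (Proposition 3.1). When the design is masked, it fails even for random orthogonal designs (Section 4).

A later version of that work (Gjølbye et al., 2026), which we call the *revision*, recognizes that design masking changes the answer and proves a corrected transition. Its proof uses Gaussian comparison and edge theorems for sample covariance matrices. It also assumes a spectral condition on the masked design, which it verifies for nested Hadamard designs. This leads us to ask: *can the correct transition be proved directly, without these inputs?*

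We show that it can. We reveal the random entries one at a time and compensate each so that the resolvent is nearly conserved. This note contributes the following.

- **One lemma for both masks:** a single supermartingale estimate gives both the spectral edge and the resolvent limit (Lemma 3.5).
- **The corrected theorem:** Theorem 3.4 gives the threshold and overlaps under weaker hypotheses than the revision, including at the critical point.
- **The original formulas where they hold:** they are the case of an unmasked design (Section 4).

## 2. Related Work

**Spiked matrices and spectral PLS.** The transition is of the type discovered by Baik et al. (2005). Benaych-Georges & Nadakuditi (2012) computed singular-vector overlaps for rectangular spikes, and we follow the standard practice of reading overlaps from a resolvent. Léger & Chatelain (2025) and Mergny & Zdeborová (2025) analyze PLS with complete data.

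**PLS with missing entries.** The revision is the closest work. We take from it the decomposition in Lemma 3.3, the conditioning on the design mask, and the equal-leverage hypothesis. The ceiling in Section 4 is also its result. As its proof outline explains, it combines rank-one identities, a Gaussian comparison, edge theorems, and a separate bound on the edge spectral subspace. The Hadamard case needs a second comparison and the eigenvalue exclusion theorem of Bai & Silverstein (2012). We need no comparison, edge theorem or subspace bound.

**Barriers and resolvent martingales.** The barrier method is due to Batson et al. (2012) and was randomized by Srivastava & Vershynin (2013). Chafaï & Tikhomirov (2018) made it sharp using "regularity shifts", of which our drift $\eta$ is a continuous version. Conservation of the resolvent along random characteristics appears in von Soosten & Warzel (2019), and a resampling martingale appears in arXiv:2612.24223.

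The conclusions of Lemma 3.5 are of a known kind. Part (a) can be obtained from Lehner (1999), Bandeira et al. (2023) and Brailovskaya & van Handel (2024). Part (b) is an anisotropic law (cf. Knowles & Yin, 2017). What we add is a short joint proof.

## 3. Barrier Analysis of PLS with Missing Data

### 3.1. Problem Setup

Let $X_\star\in\mathbb R^{N\times D_x}$ be deterministic with $X_\star^\top X_\star=NI$. For unit vectors $u_0,v_0$ and fixed $\theta\ge0$, let
$$Y_\star=\theta(X_\star u_0)v_0^\top+Z\in\mathbb R^{N\times D_y},\qquad Z_{ij}\overset{\text{iid}}\sim\mathcal N(0,1).$$
The masks $S_x,S_y$ have i.i.d. Bernoulli entries with means $\rho_x,\rho_y\in(0,1]$, and $S_x,S_y,Z$ are independent. With $\rho=\rho_x\rho_y$, let $(\hat u,\hat v)$ be a top singular pair of
$$C=\frac1{N\sqrt\rho}(S_x\odot X_\star)^\top(S_y\odot Y_\star).$$
The overlaps are $R_x^2=(\hat u^\top u_0)^2$ and $R_y^2=(\hat v^\top v_0)^2$. We let $N/D_x\to\alpha_x\in[1,\infty)$ and $N/D_y\to\alpha_y\in(0,\infty)$, and write
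$$c=\frac1{\alpha_x},\quad d=\frac1{\alpha_y},\quad p=\rho_x,\quad q=1-p,\quad \tau=\sqrt{\rho_y}\,\theta,\quad Q=\frac{X_\star}{\sqrt N},\quad \xi=Qu_0.$$
Random limits are in probability, and matrix errors are in operator norm. "With high probability" means with probability tending to one.

The original statement says that both overlaps tend to zero if $\rho^2\theta^4\le cd$, and that otherwise
$$R_x^2\to\frac{\rho^2\theta^4-cd}{\rho\theta^2(\rho\theta^2+c)},\qquad R_y^2\to\frac{\rho^2\theta^4-cd}{\rho\theta^2(\rho\theta^2+d)}.\tag{1}$$

**Proposition 3.1** (Counterexample). *The original statement is false whenever $\rho<1$.*

*Proof.* Take $Q=\binom I0$, $u_0=e_1$ and $v_0=e_1$. With probability $1-\rho$ we have $(S_x)_{11}(S_y)_{11}=0$, and then $C$ does not depend on $\theta$. So $R_x^2$ cannot tend to zero for small $\theta$ and to a positive constant for large $\theta$. $\square$

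Some delocalization is therefore necessary. We impose it only on a view that is masked.

**Assumption 3.2** (Delocalization).

- If $\rho_y<1$, then $\|\xi\|_\infty\to0$ and $\|v_0\|_\infty\to0$.
- If $\rho_x<1$, then $\max_{i,j}|(X_\star)_{ij}|\le N^{o(1)}$ and $\max_i|(QQ^\top)_{ii}-c|\to0$.

The hypotheses of the revision's transition theorem imply both conditions.

### 3.2. Reduction to a Spiked Model

Put
$$A=\frac{S_x\odot Q}{\sqrt p},\qquad G=A^\top A,\qquad a=A^\top\xi,\qquad W=\frac{S_y\odot Z}{\sqrt{N\rho_y}}.$$

**Lemma 3.3** (Spiked Form). *Under Assumption 3.2, $C=\tau av_0^\top+A^\top W+A^\top E$ with $\|E\|\to0$.*

*Proof.* The identity holds with $E_{ij}=\theta\rho_y^{-1/2}\xi_i(v_0)_j\big((S_y)_{ij}-\rho_y\big)$, which vanishes if $\rho_y=1$. These entries are independent and centered, so $\mathbb E[E_{ij}E_{i'j}E_{i'j'}E_{ij'}]=0$ unless $i=i'$ or $j=j'$. Hence
$$\mathbb E\|E\|^4\le\mathbb E\operatorname{Tr}\big[(EE^\top)^2\big]\le\theta^4\rho_y^{-2}\big(\|\xi\|_\infty^2+\|v_0\|_\infty^2\big).\qquad\square$$

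The original derivation in effect replaces $G$ by $I$ and $a$ by $\sqrt p\,u_0$. When $p<1$, neither error is small in norm.

### 3.3. Main Result: The Corrected Phase Transition

For $s>0$, define
$$\begin{gathered}g=1+qcs,\qquad f=g\,(1+ps)-1,\qquad h=g\,(1+pcs)-1,\\ w=g\,(1+s^{-1}+pqcs),\qquad \psi=w\,(d+h).\end{gathered}\tag{2}$$
The function $\psi$ is $d/s$ plus a nonconstant polynomial with nonnegative coefficients. It is therefore strictly convex and has a unique minimizer $s_c$. Since $\psi'=w'(d+h)+wh'$ and $h'>0$, we have $w'<0$ on $(0,s_c]$.

The function $f$ increases from $0$ to $\infty$. Let $s_\theta$ solve $\tau^2f(s_\theta)=d$, with $s_\theta=\infty$ if $\theta=0$. Put $s_*=\min(s_\theta,s_c)$.

**Theorem 3.4** (PLS-SVD under Dual Masking). *Suppose Assumption 3.2 holds, and let*
$$\theta_{\rm crit}=\sqrt{\frac d{\rho_yf(s_c)}}.\tag{3}$$
*Then $\sigma_1(C)^2\to\psi(s_*)$. If $\theta\le\theta_{\rm crit}$, both overlaps tend to zero. If $\theta>\theta_{\rm crit}$, then*
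$$R_x^2\to\frac{-p\,s^2\,\psi'}{(d+h)f'}\bigg|_{s=s_\theta},\qquad R_y^2\to\frac{-\psi'}{\tau^2wf'}\bigg|_{s=s_\theta}.\tag{4}$$

### 3.4. Barrier Analysis

The proof has four steps: (i) a lemma on matrices with independent entries, (ii) its application to the design mask, (iii) its application to the response, and (iv) extraction of the overlaps.

**The Barrier Lemma.** Consider a symmetric matrix
$$H=H_0+B^\top\Xi B+o_{\mathbb P}(1),$$
where all dimensions are $O(N)$, the matrices $H_0$ and $B$ are deterministic, and $\|B\|=O(1)$. The matrix $\Xi$ is symmetric, with zero diagonal and independent centered entries above it. We require $|\Xi_{ij}|\le\varepsilon=N^{-1/2+o(1)}$, and that the variances $\nu_{ij}$ satisfy $\max_i\sum_j\nu_{ij}=O(1)$. With $b_i^\top$ the rows of $B$, define
$$\mathcal V(M)=\sum_{i,j}\nu_{ij}\,(b_j^\top Mb_j)\,b_ib_i^\top .$$
For fixed $\lambda\in\mathbb R$, call a deterministic $M=M_N\succ0$ a *solution at $\lambda$* if $\|M\|=O(1)$ and
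$$M^{-1}+\mathcal V(M)=\lambda-H_0+o(1).\tag{5}$$

**Lemma 3.5** (Barrier Lemma). *Let $M$ be a solution at $\lambda$.*

*(a) We have $\lambda_{\max}(H)\le\lambda+o_{\mathbb P}(1)$.*

*(b) Suppose there is also a solution $M'\succeq M$ at some $\lambda'<\lambda$. Then $x^\top(\lambda-H)^{-1}x-x^\top Mx\to0$, uniformly over any $O(N)$ deterministic vectors $x$ of bounded norm.*

*Proof.* Let $\mathcal X$ consist of the $b_i$, the coordinate vectors, and the vectors in (b). Give each pair $i<j$ an independent exponential clock of rate one. With high probability all clocks ring before $T=3\log N$.

*The process.* We define $L_t$ on $[0,T]$, starting from $L_0=M^{-1}$. Write $P=L^{-1}$ and $P_{ij}=b_i^\top Pb_j$. When the clock of $(i,j)$ rings, reveal $\Xi_{ij}$ and add to $L$ the matrix
$$\nu_{ij}\big(P_{jj}\,b_ib_i^\top+P_{ii}\,b_jb_j^\top\big)-\Xi_{ij}\big(b_ib_j^\top+b_jb_i^\top\big),\tag{6}$$
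with $P$ evaluated just before the jump. Between jumps, let
$$\dot L=\eta I,\qquad\eta=N^{-1/4}+N^{-3/4}\|P\|_F .$$
Stop if $x^\top Px>x^\top Mx+1$ for some $x\in\mathcal X$.

Fix $x\in\mathcal X$, and let $J_{ij}$ be the change that (6) causes in $x^\top Px$. The first term of (6) cancels the main part of the mean of $J_{ij}$. Indeed, a $2\times2$ expansion (Appendix A) shows that until stopping, every jump keeps $L\succ0$ and
$$|J_{ij}|=O(\varepsilon),\qquad\sum\big(|\mathbb EJ_{ij}|+\mathbb EJ_{ij}^2\big)\le N^{-1/4+o(1)}\,\eta\,\|Px\|^2.\tag{7}$$
Here the sum is over unrevealed pairs, and expectations are conditional on the past.

*The estimate.* By time $t$, the drift has lowered $x^\top Px$ by $\Delta_t(x)=\int_0^t\eta\|Px\|^2$. So the sum of the jumps is
$$\Phi_t=x^\top P_tx-x^\top Mx+\Delta_t(x).$$
Let $\Lambda=\log^2N$. The processes $\exp\{\Lambda(\pm\Phi_t-\Delta_t/2)\}$ have relative drift
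$$\sum\mathbb E\big(e^{\pm\Lambda J_{ij}}-1\big)-\tfrac12\Lambda\eta\|Px\|^2.$$
For large $N$ this is nonpositive, by (7) and the bound $e^u-1\le u+u^2$ for $|u|\le1$. The stopped processes are thus nonnegative supermartingales starting at $1$. By the maximal inequality, each reaches $N^2$ with probability at most $N^{-2}$.

A union bound shows that with high probability, for all $x\in\mathcal X$ and all times up to and including stopping,
$$\big|x^\top P_tx-x^\top Mx+\Delta_t(x)\big|\le\tfrac12\Delta_t(x)+\frac2{\log N}.\tag{8}$$
We work on this event.

*Part (a).* By (8), $x^\top P_tx\le x^\top Mx+o(1)$, so the process never stops. Since $P_T\succ0$, (8) also gives $\Delta_T(x)=O(1)$. Summing over the coordinate vectors yields $\int_0^T\eta\|P\|_F^2=O(N)$. Splitting according to whether $\|P\|_F\le N^{5/8}$, we get
$$\int_0^T\eta\le2N^{-1/8}T+N^{-5/4}\int_0^T\eta\|P\|_F^2=o(1).$$
Let $\mathcal V_t$ and $\Xi_t$ keep only the pairs revealed by time $t$, and put
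$$\bar L_t(M)=M^{-1}+\mathcal V_t(M)-B^\top\Xi_tB.$$
Apart from the $o(1)$ drift, $L_t$ differs from $\bar L_t(M)$ only in using past values of $P_{jj}$ in place of $b_j^\top Mb_j$. These values are at most $b_j^\top Mb_j+o(1)$. Since $\|B\|$ and the row sums of $\nu$ are bounded,
$$0\prec L_t\preceq\bar L_t(M)+o(1)\qquad\text{uniformly for }t\le T.\tag{9}$$
By (5), $\bar L_T(M)=\lambda-H+o_{\mathbb P}(1)$. This proves (a).

*Part (b).* Let $\gamma=\lambda-\lambda'$. Since $\mathcal V_t(M'-M)\preceq\mathcal V(M'-M)$, equation (5) gives $\bar L_t(M)-\bar L_t(M')\succeq\gamma-o(1)$. Applying (9) to $M'$ with the same clocks, we get $\bar L_t(M)\succeq\gamma-o(1)$ for all $t\le T$, with high probability.

Suppose $L\succeq\gamma/2$ on $[0,t)$. There $\eta=O(N^{-1/4})$, so $\Delta_t(x)=o(1)$. Then (8) gives
$$x^\top Px=x^\top Mx+o(1)\quad\text{on }[0,t],\text{ uniformly in }x\in\mathcal X.\tag{10}$$
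Taking $x=b_j$ shows that $L_t=\bar L_t(M)+o(1)\succeq\gamma-o(1)$. By right-continuity, $L$ therefore never falls below $\gamma/2$. So (10) holds at time $T$, and $P_T=(\lambda-H)^{-1}+o_{\mathbb P}(1)$. $\square$

**The Design Mask.** Apply the lemma with $B=I$,
$$H=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix},\qquad H_0=\mathbb EH.$$
The entries of $A-\sqrt p\,Q$ are independent, centered and bounded by $N^{-1/2+o(1)}$. Their variances $qQ_{ij}^2$ have column sums $q$ and row sums $qc+o(1)$. For $s>0$, take $\lambda=\sqrt w$ and
$$M=\begin{pmatrix}\frac{\lambda s}gI&\sqrt p\,sQ^\top\\[2pt]\sqrt p\,sQ&\frac g\lambda(I+psQQ^\top)\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}\frac{g(1+ps)}{\lambda s}I&-\sqrt p\,Q^\top\\[2pt]-\sqrt p\,Q&\frac\lambda gI\end{pmatrix}.$$
The two diagonal scalars of $M^{-1}$ have product $p+1/s>p$, so $M\succ0$. By Assumption 3.2,
$$\mathcal V(M)=\operatorname{diag}\Big(\frac{qg(1+pcs)}\lambda I,\ \frac{qc\lambda s}gI\Big)+o(1).$$
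Thus (5) holds by the definitions of $w$ and $g$. Part (a) gives
$$\|G\|\le\inf_{s>0}w(s)+o_{\mathbb P}(1).\tag{11}$$

Now suppose $w'(s)<0$. The diagonal scalars of $M^{-1}$ equal $\lambda-qg(1+pcs)/\lambda$ and $\lambda/g$. A slight increase of $s$ lowers both of them and lowers $\lambda$, so part (b) applies. With $\Gamma=(w-G)^{-1}$,
$$(\lambda-H)^{-1}=\begin{pmatrix}\lambda\Gamma&\Gamma A^\top\\A\Gamma&\lambda^{-1}(I+A\Gamma A^\top)\end{pmatrix}.$$
Testing on $(u_0,0)$, $(0,\xi)$, their sum, and the coordinate vectors gives
$$u_0^\top\Gamma u_0\to\frac sg,\qquad a^\top\Gamma a\to f,\qquad u_0^\top\Gamma a\to\sqrt p\,s,\qquad\frac1N\operatorname{Tr}(G\Gamma)\to h.\tag{12}$$

**The Response Mask.** Fix $0<s<s'<s_*$ and condition on $S_x$. To prove convergence in probability, we may pass to subsequences along which (11) and (12) hold almost surely at $s$ and $s'$. We may thus treat $A$ as deterministic.

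Replace $Z_{ij}$ by zero when $|Z_{ij}|>\log N$, which with high probability changes nothing. The entries of $W$ are then independent, centered and bounded by $N^{-1/2+o(1)}$, with common variance $(1+o(1))/N$. By Lemma 3.3, the barrier lemma applies to
$$H=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},\quad H_0=\tau\begin{pmatrix}0&av_0^\top\\v_0a^\top&0\end{pmatrix},\quad B=\begin{pmatrix}A&0\\0&I\end{pmatrix},\quad\Xi=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
Take $\lambda=\sqrt\psi$ and $k=\sqrt{(d+h)/w}$, so that $\lambda=kw=(d+h)/k$. Define $M$ by
$$M^{-1}=\operatorname{diag}\Big(\lambda-kG,\ \frac dkI\Big)-H_0 .$$
Schur complements give its diagonal blocks:
$$M_{11}=\frac1k\Big(\Gamma+\frac{\tau^2\,\Gamma aa^\top\Gamma}{d-\tau^2a^\top\Gamma a}\Big),\qquad M_{22}=k\big(d-\tau^2(a^\top\Gamma a)\,v_0v_0^\top\big)^{-1}.$$
Since $\tau^2f(s)<d$, (11) and (12) show that $M$ is positive definite and bounded for large $N$. Bounded rank-one terms do not affect normalized traces, so
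$$\mathcal V(M)=\operatorname{diag}\Big(\frac{\operatorname{Tr}M_{22}}N\,G,\ \frac{\operatorname{Tr}(GM_{11})}N\,I\Big)+o(1)=\operatorname{diag}\Big(kG,\ \frac hkI\Big)+o(1).$$
Hence (5) holds.

Passing from $s$ to $s'$ lowers $\lambda$ and raises $k$, so it lowers $M^{-1}$. Part (b) therefore applies. The diagonal blocks of $(\lambda-H)^{-1}$ are $\lambda(\psi-CC^\top)^{-1}$ and $\lambda(\psi-C^\top C)^{-1}$. For every $s<s_*$ we obtain
$$\begin{aligned}u_0^\top(\psi-CC^\top)^{-1}u_0&\to F_x(s):=\frac1{d+h}\Big(\frac sg+\frac{\tau^2ps^2}{d-\tau^2f}\Big),\\ v_0^\top(\psi-C^\top C)^{-1}v_0&\to F_y(s):=\frac1{w\,(d-\tau^2f)}.\end{aligned}\tag{13}$$
Write $\sigma_i=\sigma_i(C)$. Letting $s\uparrow s_*$ in part (a) gives the first of the bounds
$$\sigma_1^2\le\psi(s_*)+o_{\mathbb P}(1),\qquad\sigma_2^2\le\psi(s_c)+o_{\mathbb P}(1).\tag{14}$$
The second follows from the first at $\theta=0$, because $\sigma_2\le\|A^\top W\|+o_{\mathbb P}(1)$.

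**Threshold and Overlaps.** We first show that $\sigma_1^2\to\psi(s_*)$. Otherwise, for some $\delta>0$, the event $\sigma_1^2\le\psi(s_*)-\delta$ has probability bounded below along a subsequence. On that event, $z\mapsto v_0^\top(z-C^\top C)^{-1}v_0$ is $\delta^{-2}$-Lipschitz for $z\ge\psi(s_*)$. Then (13) forces $|F_y'|\le\delta^{-2}|\psi'|$ on $(0,s_*)$.

This inequality fails as $s\uparrow s_*$. If $s_*=s_\theta$, then $F_y$ has a pole. If $s_*=s_c<s_\theta$, then $\psi'(s_c)=0$, while $F_y'(s_c)>0$ because $w'(s_c)<0$.

Next, for $z>\sigma_1^2$, the spectral theorem gives
$$R_x^2\le(z-\sigma_1^2)\,u_0^\top(z-CC^\top)^{-1}u_0\le R_x^2+\frac{z-\sigma_1^2}{z-\sigma_2^2},\tag{15}$$
and likewise for $R_y^2$. Put $z=\psi(s)$. As $N\to\infty$, the middle term tends to $(\psi(s)-\psi(s_*))F_x(s)$. Now let $s\uparrow s_*$.

- If $\theta\le\theta_{\rm crit}$, then $s_*=s_c$. The factor $\psi(s)-\psi(s_c)$ has a double zero, while $F_x$ and $F_y$ have at most a simple pole. Both overlaps tend to zero.
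- If $\theta>\theta_{\rm crit}$, then $s_*=s_\theta<s_c$. The last fraction in (15) vanishes in the limit, by (14). Moreover,
$$\frac{\psi(s)-\psi(s_\theta)}{d-\tau^2f(s)}\to\frac{-\psi'(s_\theta)}{\tau^2f'(s_\theta)},$$
so (13) gives (4).

This proves Theorem 3.4. $\square$

## 4. Consequences and Checks

**Unmasked design.** For $\rho_x=1$, (2) becomes $f=s$, $h=cs$ and $w=1+1/s$. Hence $-\psi'=d/s^2-c$, $s_c=\sqrt{d/c}$ and $s_\theta=d/(\rho\theta^2)$. Substitution turns (4) into (1), and (3) into
$$\theta_{\rm crit}=\frac1{(\alpha_x\alpha_y)^{1/4}\sqrt\rho}.$$
These are exactly the formulas of the original statement.

**Masked design.** As $\theta\to\infty$, we have $s_\theta\to0$ and $-s_\theta^2\psi'(s_\theta)\to d$. The limit of $R_x^2$ in (4) then tends to
$$\frac p{p+qc}=\frac{\alpha_x\rho_x}{\alpha_x\rho_x+1-\rho_x},$$
which is the ceiling found in the revision. The value in (1) tends to $1$ instead. So for $\rho_x<1$, the original statement fails for every design satisfying Assumption 3.2.

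The threshold differs too. For $\alpha_x=\alpha_y=2$ and $(\rho_x,\rho_y)=(0.3,0.6)$, we find $s_c\approx0.601$ and $\theta_{\rm crit}\approx1.39$. This matches the value reported in the revision, whereas the original formula gives $1.67$.

**The tilted direction.** The revision also computes the overlap with $a/\|a\|$. Using $a$ in place of $u_0$ in (13) gives the limit $d\,f/[(d+h)(d-\tau^2f)]$. The same argument shows that $(\hat u^\top a)^2$ tends to $-f^2\psi'/[(d+h)f']$ at $s_\theta$ above the threshold, and to zero otherwise. Letting $s\downarrow0$ in $w\,a^\top\Gamma a\to wf$ gives the normalization $\|a\|^2\to p+qc$.

**Designs covered.** Statements (11) and (12) supply the edge bound and resolvent limits that the revision assumes, and that it conjectures for all incoherent equal-leverage designs. Haar designs independent of $u_0$ satisfy the conditions on $Q$ and $\xi$ in Assumption 3.2 with high probability, by concentration on the sphere. They are covered by conditioning.

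## 5. Conclusion

For delocalized signals, the $\sqrt\rho$ attenuation rule is correct for missing responses and incorrect for missing design entries. Under Assumption 3.2, the true threshold is determined by the minimum of the single convex function $\psi$. One supermartingale estimate controls both masks, and the rest of the proof is block-matrix algebra. Masked designs with unequal leverage are not covered by our formulas.

## References

- Anonymous (2026). Missing-data-induced phase transitions in spectral PLS for multimodal learning. ICML submission.
- Bai, Z. & Silverstein, J. (2012). No eigenvalues outside the support of the limiting spectral distribution of information-plus-noise type matrices. *Random Matrices Theory Appl.* 1.
- Baik, J., Ben Arous, G. & Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
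- Bandeira, A., Boedihardjo, M. & van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- Batson, J., Spielman, D. & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Benaych-Georges, F. & Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.
- Brailovskaya, T. & van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- Chafaï, D. & Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.
- Gjølbye, A., Kargaard, E., Kargaard, I., Skerath, L., Nassar, H. & Hansen, L. K. (2026). Missing-data-induced phase transitions in spectral partial least squares. arXiv:2601.21294, revised version.
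- Knowles, A. & Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.
- Léger, V. & Chatelain, F. (2025). High-dimensional partial least squares: spectral analysis and fundamental limitations. arXiv:2512.15684.
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Mergny, P. & Zdeborová, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.
- *Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy–Widom fluctuations at a random edge* (2026). arXiv:2612.24223.
- Srivastava, N. & Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.
- von Soosten, P. & Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.

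## A. Technical Details: The Jump Estimate

We prove (7). Put $y=BPx$, so that $y_i=b_i^\top Px$. Before stopping, $P\succ0$ and both $P_{ii}$ and $x^\top Px$ are $O(1)$. By Cauchy–Schwarz, all $P_{ij}$ and $y_i$ are $O(1)$ as well.

The jump (6) equals $-UKU^\top$, where
$$U=(b_i\ \ b_j),\qquad K=\begin{pmatrix}-\nu_{ij}P_{jj}&\Xi_{ij}\\\Xi_{ij}&-\nu_{ij}P_{ii}\end{pmatrix}.$$
Since $\|K\|\,\|U^\top PU\|=O(\varepsilon)$, the matrix $L$ stays positive definite. The Woodbury identity gives
$$\begin{aligned}J_{ij}&=(y_i,y_j)\,K\,(I-U^\top PUK)^{-1}(y_i,y_j)^\top\\&=2\Xi_{ij}y_iy_j+(\Xi_{ij}^2-\nu_{ij})(P_{jj}y_i^2+P_{ii}y_j^2)+2\Xi_{ij}^2P_{ij}y_iy_j+O\big(\varepsilon^3(y_i^2+y_j^2)\big).\end{aligned}$$
So $|J_{ij}|=O(\varepsilon)$. The first two terms have mean zero, and therefore
$$|\mathbb EJ_{ij}|+\mathbb EJ_{ij}^2=O\big(\varepsilon^2|P_{ij}y_iy_j|+\varepsilon^2y_i^2y_j^2+\varepsilon^3(y_i^2+y_j^2)\big).$$
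By Cauchy–Schwarz, the sum over pairs is
$$O\big(\varepsilon^2\|BPB^\top\|_F+\varepsilon^2\|y\|^2+N\varepsilon^3\big)\,\|y\|^2 .$$
Finally, $\|y\|^2=O(\|Px\|^2)$ and $\|Px\|^2\le\|P\|\,x^\top Px=O(\|P\|_F)$. The sum is thus at most
$$N^{o(1)}\big(N^{-1}\|P\|_F+N^{-1/2}\big)\|Px\|^2=N^{-1/4+o(1)}\,\eta\,\|Px\|^2.\qquad\square$$
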